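# Representation Theorems for Dynamic-Limited Revision in Tarskian Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic-limited revision minimises over a total preorder on a subset of the worlds and ignores inputs without a model in this subset. We show that the postulates proposed for it by Sauerwald, Kern-Isberner and Beierle are incomplete, already over two atoms. We give a representation theorem for every Tarskian logic with ⊤ and ⊥. If the logic has disjunction, four postulates with at most two formula variables suffice. We then drop the requirement that the minimal models of an input be expressible in the logic. We characterise the resulting operators in three cases: for well-founded preorders, for Boolean logics, and for finitely based belief sets in compact logics. For revision over all worlds, we obtain such a characterisation for all consistent belief sets in compact logics. Finally, we show that if either compactness or the finite base is dropped from the third case, representability can be Σ¹₁-hard.

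## 1 Introduction

In the AGM theory (Alchourrón, Gärdenfors and Makinson 1985), revising by a formula amounts to selecting its most plausible models (Grove 1988; Katsuno and Mendelzon 1991; Darwiche and Pearl 1997). Credibility-limited revision ranks only some worlds, among them all models of the current beliefs (Hansson et al. 2001; Booth et al. 2012). Recent work extends this idea to inconsistent states (Sauerwald 2024), to biorders (Booth and Varzinczak 2026) and to abstract sets of worlds (Grimaldi, Martinez and Rodriguez 2026). Sauerwald, Kern-Isberner and Beierle (2021), henceforth SKB, allow any non-empty set of worlds to be ranked and call the result *dynamic-limited revision*. Their Theorem 21 states that seven postulates characterise these operators in propositional logic over a finite signature.

In this paper, we correct that theorem and extend it to Tarskian logics. For AGM revision, such extensions are due to Delgrande, Peppas and Woltran (2018) and Falakh, Rudolph and Sauerwald (2021). Both require the minimal models of every input to be exactly the models of some set of formulas. This *expressibility* requirement excludes very simple agents.

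**Example 1.** An agent who reasons in Horn logic believes $a\land b$ and ranks worlds by their number of false atoms. She learns $\neg a\lor\neg b$. The best models are $a\bar b$ and $\bar ab$, and no Horn theory has just these models. She can still believe all Horn formulas true in both, which gives $\operatorname{Cn}(\neg a\lor\neg b)$. Expanding this set by $\neg a$ does not yield $b$, but revising her initial beliefs by $\neg a$ does. So she violates a supplementary AGM postulate, although she follows a total preorder.

This effect is well known (Delgrande and Peppas 2015; Creignou et al. 2014). We determine which postulates such agents do satisfy. To our knowledge, this is new for general logics even when all worlds are ranked.

Our main contributions, for logics containing ⊤ and ⊥, are:

- A counterexample to Theorem 21 of SKB, and a representation theorem for every logic (Proposition 3, Theorem 6).
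- Representation theorems without expressibility, for well-founded preorders, for Boolean logics, and for compact logics with finitely based beliefs (Theorem 7). When all worlds are ranked, consistent beliefs need no finite base (Theorem 8).
- Lower bounds on the form of any such axiomatisation (Proposition 9, Theorem 10).

Sections 2 and 3 provide the background and the operators. Section 4 recovers the ranked inputs from an operator. Sections 5 and 6 contain the representation theorems, Section 7 the lower bounds, and Section 8 concludes. All proofs are given in the supplementary material at the end.

## 2 Formal Background

**Logics.** A (Tarskian) *logic* consists of a set $\mathcal L$ of formulas, a non-empty set $\Omega$ of worlds and a satisfaction relation $\models$. We assume throughout that $\mathcal L$ contains a formula $\top$ true in all worlds and a formula $\bot$ true in none. We write $\operatorname{Mod}(X)$ for the models of $X$ and $\operatorname{Th}(M)$ for the formulas true throughout $M\subseteq\Omega$. Further, $\operatorname{Cn}(X)=\operatorname{Th}(\operatorname{Mod}(X))$ and $X+\alpha=\operatorname{Cn}(X\cup\{\alpha\})$. A set is *consistent* if it has a model. A *belief set* is a set $X=\operatorname{Cn}(X)$. It is *finitely based* if it is the closure of a finite set.

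A logic *has disjunction* if the sets $\operatorname{Mod}(\alpha)$ are closed under binary union. It is *Boolean* if they are also closed under complement. In any logic, Boolean combinations of formulas, including infinite ones, can be evaluated classically in a world. We use them in side conditions even if they are not in $\mathcal L$. A logic is *compact* if a set of finite Boolean combinations has a model whenever all its finite subsets do. This covers all logics with finitely many worlds, and all fragments of propositional and first-order logic with their usual semantics.

**Preorders.** For a total preorder $\preceq$ on $\mathcal S\subseteq\Omega$ let

$$\min(\alpha,\preceq)=\{\omega\in\operatorname{Mod}(\alpha)\cap\mathcal S\mid \omega\preceq\omega'\text{ for all }\omega'\in\operatorname{Mod}(\alpha)\cap\mathcal S\}.$$

The preorder is *min-complete* if this set is non-empty whenever $\alpha$ has a model in $\mathcal S$. It is *well-founded* if every non-empty subset of $\mathcal S$ has a minimal element.

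**Epistemic States.** Each state $\Psi$ from a set $\mathcal E$ carries a belief set $\operatorname{Bel}(\Psi)$, possibly inconsistent, with models $\operatorname{Mod}(\Psi)$. A *belief change operator* is a function $\star:\mathcal E\times\mathcal L\to\mathcal E$.

## 3 Dynamic-Limited Revision

We take the construction from SKB and add min-completeness, which is automatic if $\Omega$ is finite.

**Definition 1.** A *limited order* is a pair $(\preceq,\mathcal S)$, where $\preceq$ is a min-complete total preorder on a non-empty set $\mathcal S\subseteq\Omega$. It is *faithful* to $\Psi$ if $\operatorname{Mod}(\Psi)\cap\mathcal S$ is empty or equals $\min(\top,\preceq)$.

**Definition 2.** A limited order faithful to $\Psi$ is *weakly compatible* with $\star$ in $\Psi$ if, for all $\alpha$,

$$\operatorname{Bel}(\Psi\star\alpha)=\begin{cases}\operatorname{Th}(\min(\alpha,\preceq))&\text{if }\operatorname{Mod}(\alpha)\cap\mathcal S\ne\emptyset,\\ \operatorname{Bel}(\Psi)&\text{otherwise.}\end{cases}$$

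It is *compatible* if, in the first case, moreover $\operatorname{Mod}(\Psi\star\alpha)=\min(\alpha,\preceq)$. The operator is *(weakly) dynamic-limited* if every state has a (weakly) compatible limited order.

For propositional logic over a finite signature, both notions coincide with that of SKB. The order in Example 1 is weakly compatible but not compatible.

In examples we specify only one state, all of whose revision results are consistent. We *complete* it to an operator by adding every consistent belief set $X$ as a state. Here $X\star\alpha=X+\alpha$ if this is consistent, and $X\star\alpha=X$ otherwise. In an added state, the order with the single class $\operatorname{Mod}(X)$ is compatible.

**The Postulates of SKB.** SKB call $\alpha$ *latent* in $\Psi$ if $\alpha$ and all consistent formulas entailing it have the following two properties, stated here for $\alpha$:

- (S1) If $\operatorname{Bel}(\Psi)+\alpha$ is consistent and $\alpha\models\beta$, then $\operatorname{Bel}(\Psi\star\beta)\subseteq\operatorname{Bel}(\Psi\star\alpha)$.
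- (S2) If $\operatorname{Bel}(\Psi\star\beta)\subseteq\operatorname{Bel}(\Psi\star\alpha)$, then $\operatorname{Bel}(\Psi\star\beta)+\alpha$ is consistent.

A formula or belief set is *reasonable* if it is equivalent to a disjunction of latent formulas. Their postulates say:

- (DL1) A result contains the input or equals $\operatorname{Bel}(\Psi)$.
- (DL2) A result is reasonable or equals $\operatorname{Bel}(\Psi)$.
- (DL3) A reasonable input consistent with $\operatorname{Bel}(\Psi)$ is added by expansion.
- (DL4) Consequences of reasonable formulas give reasonable results.
- (DL5) Results are consistent if $\operatorname{Bel}(\Psi)$ is.
- (DL6) Equivalent inputs give equal results.
- (DL7) The result for $\alpha\lor\beta$ is that for $\alpha$, that for $\beta$, or their intersection.

**Proposition 3.** *In propositional logic over $\{a,b\}$, some operator satisfies (DL1)–(DL7) and is not dynamic-limited.*

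The operator completes the following state.

**Example 2.** Let $\operatorname{Mod}(\Psi)=\{ab\}$. Let $\operatorname{Mod}(\Psi\star\alpha)=\{a\bar b\}$ if $\alpha\equiv a\land\neg b$, and $\operatorname{Mod}(\Psi\star\alpha)=\{ab\}$ otherwise. This agent accepts $a\land\neg b$ but refuses $\neg b$.

## 4 Characterisation of the Ranked Inputs

An unchanged belief set is ambiguous. The input may have been ignored, or it may have been processed without effect. A single revision by $\top$ resolves the ambiguity.

**Definition 4.** A formula $\alpha$ is *admitted* in $\Psi$ if

$$\operatorname{Bel}(\Psi\star\alpha)\neq\operatorname{Bel}(\Psi)\quad\text{or}\quad\alpha\in\operatorname{Bel}(\Psi\star\top).$$

Otherwise it is *ignored*. An admitted $\alpha$ is *conservative* if $\operatorname{Bel}(\Psi)\subseteq\operatorname{Bel}(\Psi\star\alpha)$, and *disruptive* otherwise.

We write $\mathit{Ign}$, $\mathit{Con}$ and $\mathit{Dis}$ for the three resulting classes, leaving $\Psi$ implicit. Note that $\top$ is always admitted. Unlike reasonableness, admission involves no quantification over further inputs.

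**Proposition 5.** *Let $(\preceq,\mathcal S)$ be weakly compatible with $\star$ in $\Psi$.*

*(a) $\alpha$ is admitted if and only if it has a model in $\mathcal S$.*

*(b) $\alpha$ is conservative if and only if it has a model in $\mathcal S\cap\operatorname{Mod}(\Psi)$. In this case $\min(\alpha,\preceq)\subseteq\min(\top,\preceq)\subseteq\operatorname{Mod}(\Psi)$.*

Hence the *scope* $\{\alpha\mid\alpha\in\operatorname{Bel}(\Psi\star\alpha)\}$ consists of $\operatorname{Bel}(\Psi)$ and the admitted formulas.

## 5 Representation Theorem

We propose the following postulates, in which admission refers to $\Psi$.

- **(A1)** If $\alpha$ is admitted, then $\operatorname{Bel}(\Psi\star\alpha)$ is consistent and contains $\alpha$.
- **(A2)** If $\alpha$ is admitted and $\operatorname{Bel}(\Psi\star\alpha)+\beta$ is consistent, then $\beta$ is admitted.
- **(A3)** If $\alpha$ is admitted and $\operatorname{Bel}(\Psi\star\alpha)\cup\operatorname{Bel}(\Psi)$ is consistent, then $\operatorname{Bel}(\Psi)\subseteq\operatorname{Bel}(\Psi\star\top)\subseteq\operatorname{Bel}(\Psi\star\alpha)$.
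- **(A4)** If $\alpha$ is admitted, $\beta\models\alpha$ and $\operatorname{Bel}(\Psi\star\alpha)+\beta$ is consistent, then $\operatorname{Bel}(\Psi\star\beta)=\operatorname{Bel}(\Psi\star\alpha)+\beta$.
- **(Loop)** If $\alpha_0,\dots,\alpha_n$ are admitted, $n\geq1$, and $\operatorname{Bel}(\Psi\star\alpha_i)+\alpha_{i+1}$ is consistent for all $i$ modulo $n+1$, then $\operatorname{Bel}(\Psi\star\alpha_1)\subseteq\operatorname{Bel}(\Psi\star\alpha_0)+\alpha_1$.

Postulate (A1) demands success and consistency for admitted inputs. By (A2), the agent cannot ignore what she would consider possible after an admitted revision; this fails in Example 2. Postulate (A3) expresses faithfulness. Restricted to admitted inputs, (A4) is the choice axiom of Arrow (1959) and (Loop) is the congruence axiom of Richter (1966). The latter corresponds to the acyclicity postulate of Delgrande and Peppas (2015).

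**Theorem 6.** *Let $\star$ be a belief change operator over any logic.*

*(a) $\star$ is dynamic-limited if and only if it satisfies (A1)–(A3) and (Loop).*

*(b) If the logic has disjunction, $\star$ is dynamic-limited if and only if it satisfies (A1)–(A4).*

Part (b) replaces Theorem 21 of SKB. Once the admitted inputs are identified, the preorder is built by Richter's method. That disjunction makes loops redundant is known for choice functions (B. Hansson 1968) and for AGM revision (Falakh, Rudolph and Sauerwald 2021).

## 6 Representation without Expressibility

Under weak compatibility, a model of $\Psi\star\alpha$ need not be minimal, or even ranked. Revealed preference then breaks down, and (A4) fails in Example 1. What survives is that a minimal model of $\beta$ is never an *exception* to $\beta$. For $X\subseteq\mathcal L$ let

$$\mathit{Exc}(X)=\{\beta\land\neg\delta\mid\beta\in X,\ \delta\in\operatorname{Bel}(\Psi\star\beta)\},$$

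and let $\kappa=\bigwedge\operatorname{Bel}(\Psi)$. We consider these postulates:

- **(W1)** If $\alpha$ is conservative and $\alpha\models\gamma\lor\bigvee(\mathit{Dis}\cup\mathit{Ign}\cup\mathit{Exc}(\mathit{Con}))$, then $\gamma\in\operatorname{Bel}(\Psi\star\alpha)$.
- **(W2)** Let $(\alpha_i)_{i<\lambda}$ be disruptive, where $\lambda\geq1$ is finite, and let $X=\{\alpha_i\mid i<\lambda\}$. If for every $i$
$$\alpha_i\models\gamma_i\lor\kappa\lor\bigvee_{j<i}\alpha_j\lor\bigvee(\mathit{Ign}\cup\mathit{Exc}(X)),$$
then $\gamma_i\in\operatorname{Bel}(\Psi\star\alpha_i)$ for some $i$.
- **(W2$^\infty$)** The same as (W2), for all ordinals $\lambda\geq1$.
- **(A3$^-$)** If $\alpha$ is conservative, then $\operatorname{Bel}(\Psi)\subseteq\operatorname{Bel}(\Psi\star\top)\subseteq\operatorname{Bel}(\Psi\star\alpha)$.

Here $\gamma$ and the $\gamma_i$ range over $\mathcal L$. In (W1), the large disjunction lists what no best world satisfies. For (W2), consider the first among the most plausible $\alpha_i$. Its minimal models falsify every disjunct except $\gamma_i$. In a compact logic with $\operatorname{Bel}(\Psi)$ finitely based, finite subdisjunctions suffice, so (W1) and (W2) are ordinary finitary schemata.

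**Theorem 7.** *Let $\star$ be a belief change operator and $\Psi$ a state. All postulates and compatibility statements below refer to $\Psi$.*

*(a) In any logic, some well-founded limited order is weakly compatible if and only if (A1), (W1) and (W2$^\infty$) hold.*

*(b) If the logic is compact and $\operatorname{Bel}(\Psi)$ is finitely based, some limited order is weakly compatible if and only if (A1), (W1) and (W2) hold.*

*(c) If the logic is Boolean, some limited order is weakly compatible if and only if (A1), (A2), (A3$^-$) and (A4) hold.*

The proof of (a) and (b) removes layers of inputs in the manner of the tolerance partition of System Z (Pearl 1990). Ranked models for finite sets of positive and negative propositional conditionals were studied by Booth and Paris (1998) and by Sezgin and Kern-Isberner (2021). Here the conditionals may be infinitely many, and both $\mathcal S$ and its position relative to $\operatorname{Mod}(\Psi)$ are unknown.

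**Revision over All Worlds.** If every world is ranked, the postulates simplify and no finite base is needed.

**Theorem 8.** *Let the logic be compact and $\operatorname{Bel}(\Psi)$ consistent. There is a min-complete total preorder $\preceq$ on $\Omega$ with $\min(\top,\preceq)=\operatorname{Mod}(\Psi)$ and $\operatorname{Bel}(\Psi\star\alpha)=\operatorname{Th}(\min(\alpha,\preceq))$ for all $\alpha$ if and only if the following hold:*

- ***(R1)*** *If $\alpha$ is consistent, so is $\operatorname{Bel}(\Psi\star\alpha)$.*
- ***(R2)*** *If $\operatorname{Bel}(\Psi)+\alpha$ is consistent, it equals $\operatorname{Bel}(\Psi\star\alpha)$.*
- ***(R3)*** *If $n\geq1$ and $\alpha_i\models\gamma_i\lor\bigvee_{j<i}\alpha_j\lor\bigvee\mathit{Exc}(\{\alpha_1,\dots,\alpha_n\})$ for $i=1,\dots,n$, then $\gamma_i\in\operatorname{Bel}(\Psi\star\alpha_i)$ for some $i$.*

In particular, this characterises Horn revision by min-complete faithful total preorders, with no further condition on the preorder.

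## 7 Limits of Axiomatisation

**Number of Variables.** A postulate has *arity $k$* if it says that a condition holds for all $\Psi$ and $\alpha_1,\dots,\alpha_k$. The condition may depend only on the $\alpha_i$, on $\operatorname{Bel}(\Psi)$, and on the sets $\operatorname{Bel}(\Psi\star\beta)$ for $\beta$ built from $\alpha_1,\dots,\alpha_k,\top,\bot$ by the connectives of the logic. For Horn logic the only such connective is conjunction. Postulates (A1)–(A4) have arity at most two.

**Proposition 9.** *Neither the dynamic-limited nor the weakly dynamic-limited operators are characterised by*

*(a) postulates of arity one, in propositional logic over two atoms;*

*(b) postulates of arity less than $n$, in Horn logic over $n\geq3$ atoms.*

So arity two in Theorem 6(b) is optimal, and schemata of unbounded length are unavoidable in general. Part (b) is in the spirit of the non-characterisability result of Yaggie and Turán (2016) for Horn revision.

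**The Hypotheses of Theorem 7(b).** Let $\mathcal L$ and $\Omega$ be countable. The *revision relation* of $\Psi$ is $\{(\alpha,\gamma)\mid\gamma\in\operatorname{Bel}(\Psi\star\alpha)\}$, a point of the Cantor space $2^{\mathcal L\times\mathcal L}$. Let $\mathit{Rep}(X)$ be the set of revision relations of states with belief set $X$ under weakly dynamic-limited operators.

A *one-step postulate* is a condition, imposed on every state, on its belief set, its revision relation and $\models$. It may use negation, countable conjunction and quantifiers over formulas and worlds. It may also begin with universal quantifiers over sets of, or relations on, formulas and worlds. This includes (A1), (W1) and (W2). For a fixed belief set, countably many one-step postulates define a coanalytic set of revision relations.

**Theorem 10.** *There are a logic with countably many formulas and worlds and a belief set $X$ such that $\mathit{Rep}(X)$ is $\Sigma^1_1$-hard. One can arrange either that the logic is compact or that $X$ is finitely based. In both cases, no countable set of one-step postulates characterises the weakly dynamic-limited operators.*

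Thus neither hypothesis of Theorem 7(b) can be dropped, even with different postulates of this form. Schlechta (2004) and Ben-Naim (2006) exclude so-called normal, universally quantified characterisations for certain preferential and distance semantics. Theorem 10 concerns a single total preorder and allows any alternation of quantifiers over formulas and worlds.

## 8 Summary and Future Work

We replaced the representation theorem for dynamic-limited revision by one that holds in every Tarskian logic with ⊤ and ⊥. With disjunction, it needs four postulates of optimal arity. We also removed the expressibility requirement for well-founded preorders, for Boolean logics, and for compact logics with finitely based beliefs, and we showed that both hypotheses of the last case are needed.

We have not treated iteration. Restating the iteration principles of SKB in terms of admitted inputs is a natural next step. We also leave open whether postulates of bounded arity can replace (W1) and (W2) in compact logics with disjunction but without negation.

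## Supplementary Material: Proofs

We work in ZFC. Fix a state $\Psi$ and abbreviate $K=\operatorname{Mod}(\Psi)$, $f(\alpha)=\operatorname{Mod}(\Psi\star\alpha)$ and $\min(\alpha)=\min(\alpha,\preceq)$. Since belief sets are closed, an inclusion between them is equivalent to the reverse inclusion between their model sets. A world *respects* $\beta$ if it falsifies $\beta$ or lies in $f(\beta)$, that is, if it falsifies all of $\mathit{Exc}(\{\beta\})$.

We begin with two lemmas. Let $F\subseteq\mathcal L$ and $W\subseteq\Omega$. Given a total preorder $\le$ on $F$, with strict part $<$ and equivalence $\sim$, define for $\alpha\in F$

$$M_\alpha=\{\omega\in W\cap\operatorname{Mod}(\alpha)\mid\omega\text{ falsifies all }\beta>\alpha\text{ and respects all }\beta\sim\alpha\}.$$

Since $\alpha\sim\alpha$, we have $M_\alpha\subseteq f(\alpha)$.

**Lemma 11.** *If all $M_\alpha$ are non-empty, there is a total preorder $\preceq$ on $\bigcup_{\alpha\in F}M_\alpha$ with $\min(\alpha)=M_\alpha$ for all $\alpha\in F$. It is well-founded if $\le$ is.*

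*Proof.* If $\omega\in M_\beta$ satisfies $\alpha\in F$, then $\alpha\le\beta$. So $M_\alpha\cap M_\beta\neq\emptyset$ implies $\alpha\sim\beta$. Hence, for $\omega\in M_\alpha$ and $\omega'\in M_{\alpha'}$, setting $\omega\preceq\omega'$ iff $\alpha\le\alpha'$ gives a well-defined total preorder. It is well-founded if $\le$ is. If $\omega\in M_\beta$ satisfies $\alpha$, then either $\alpha<\beta$, or $\alpha\sim\beta$ and therefore $\omega\in M_\alpha$. As $M_\alpha\neq\emptyset$, we get $\min(\alpha)=M_\alpha$. ∎

Call $\le$ *good* if, for all $\alpha\in F$ and $\gamma\notin\operatorname{Bel}(\Psi\star\alpha)$, some world of $M_\alpha$ falsifies $\gamma$. Then $\operatorname{Th}(M_\alpha)=\operatorname{Bel}(\Psi\star\alpha)$. Taking $\gamma=\bot$ shows that $M_\alpha\neq\emptyset$ if this belief set is consistent.

An *obstruction* is a non-empty sequence $(\alpha_i,\gamma_i)_{i<\lambda}$ with $\alpha_i\in F$ and $\gamma_i\notin\operatorname{Bel}(\Psi\star\alpha_i)$ that has the following property. For each $i$, every world of $W$ that satisfies $\alpha_i$ and respects all $\alpha_j$ $(j<\lambda)$ satisfies $\gamma_i$ or some $\alpha_j$ with $j<i$.

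**Lemma 12.** *(a) If there is no obstruction, $F$ has a well-founded good total preorder.*

*(b) Let the logic be compact and let $W$ be the model set of a set of finite Boolean combinations. If there is no finite obstruction, $F$ has a good total preorder.*

*Proof.* *Statement (a).* Let $\emptyset\neq G\subseteq F$. Call a non-empty $I\subseteq G$ a *layer* of $G$ if, for all $\alpha\in I$ and $\gamma\notin\operatorname{Bel}(\Psi\star\alpha)$, some world of $W$ satisfies $\alpha$, falsifies $\gamma$ and all of $G\setminus I$, and respects all of $G$.

Suppose $G$ has no layer. We choose pairs $(\alpha_i,\gamma_i)$ recursively. As long as $I=G\setminus\{\alpha_j\mid j<i\}$ is non-empty, pick $\alpha_i\in I$ and $\gamma_i$ witnessing that $I$ is not a layer. The recursion ends when the $\alpha_i$ enumerate $G$, and the resulting sequence is an obstruction. It is finite if $G$ is.

So every non-empty $G$ has a layer. Recursively let $I_\xi$ be a layer of $F\setminus\bigcup_{\eta<\xi}I_\eta$ until $F$ is exhausted. Ordering formulas by the index of their layer gives a well-founded good total preorder.

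*Statement (b).* By the same argument, every finite $G\subseteq F$ has a good total preorder. Let $C_G\subseteq2^{F\times F}$ be the set of relations whose restriction to $G$ is a good total preorder on $G$. This set is closed and non-empty. Restricting a preorder to a subset can only enlarge the sets $M_\alpha$, so $C_{G\cup G'}\subseteq C_G\cap C_{G'}$. By Tychonoff's theorem, some relation $\le$ lies in all $C_G$. It is a total preorder on $F$.

Let $\alpha\in F$ and $\gamma\notin\operatorname{Bel}(\Psi\star\alpha)$. The worlds of $M_\alpha$ that falsify $\gamma$ are the models of the following combinations:

- those defining $W$, together with $\alpha$ and $\neg\gamma$;
- $\neg\beta$ for $\beta>\alpha$;
- $\neg\beta\lor\delta$ for $\beta\sim\alpha$ and $\delta\in\operatorname{Bel}(\Psi\star\beta)$.

Finitely many of them involve only formulas $\beta$ from a finite $G\ni\alpha$. They have a model because $\le$ lies in $C_G$. By compactness, the whole set has a model. ∎

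We now prove the results of the paper in order.

**Proof of Proposition 3.** Complete the state of Example 2. Let $\varphi$ have the single model $ab$ or $a\bar b$. Then $f(\varphi)=\operatorname{Mod}(\varphi)$, which gives (S2). Condition (S1) is vacuous for $a\bar b$. It holds for $ab$ because every input true in $ab$ yields $\{ab\}$. So both formulas are latent and every result is reasonable, which gives (DL2) and (DL4).

The observation on inputs true in $ab$ also gives (DL3), and (DL1), (DL5) and (DL6) are immediate. If $\alpha\lor\beta$ is equivalent to $a\land\neg b$, then so is one of the disjuncts. If it is not, then one of the disjuncts is not. This gives (DL7).

In an added state $X$, every consistent formula entailing $X$ is latent. So again every result is reasonable, and the remaining postulates follow directly from the definition of $X\star\alpha$.

A compatible limited order for $\Psi$ would have $a\bar b\in\mathcal S$. Revision by $\neg b$ would then succeed, but $f(\neg b)=\{ab\}$. ∎

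**Proof of Proposition 5.** *Statement (a).* If $\operatorname{Bel}(\Psi\star\alpha)\neq\operatorname{Bel}(\Psi)$, then $\alpha$ has a model in $\mathcal S$ by Definition 2. If $\alpha\in\operatorname{Bel}(\Psi\star\top)$, then $\alpha$ holds throughout the non-empty set $\min(\top)$.

Conversely, let $\alpha$ have a model in $\mathcal S$ and suppose $\operatorname{Bel}(\Psi\star\alpha)=\operatorname{Bel}(\Psi)$. Then $\emptyset\neq\min(\alpha)\subseteq K$, so $\min(\top)=K\cap\mathcal S$ by faithfulness. Since $\alpha\in\operatorname{Th}(\min(\alpha))=\operatorname{Bel}(\Psi)$, we get $\alpha\in\operatorname{Th}(\min(\top))=\operatorname{Bel}(\Psi\star\top)$.

*Statement (b).* If $\alpha$ is conservative, then $\emptyset\neq\min(\alpha)\subseteq f(\alpha)\subseteq K$. Conversely, if $\alpha$ has a model in $K\cap\mathcal S$, faithfulness gives $\min(\alpha)\subseteq\min(\top)=K\cap\mathcal S$. So $\alpha$ is conservative. ∎

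**Proof of Theorem 6.** *The '⇒'-direction.* By Proposition 5, the admitted formulas are those with a model in $\mathcal S$, and for them $f(\alpha)=\min(\alpha)$. This gives (A1), (A2) and (A4). Proposition 5(b) gives (A3).

For (Loop), pick $\omega_i\in f(\alpha_i)\cap\operatorname{Mod}(\alpha_{i+1})$. Then $\omega_{i+1}\preceq\omega_i$ for all $i$, so all $\omega_i$ are equivalent. Every world of $f(\alpha_0)\cap\operatorname{Mod}(\alpha_1)$ is therefore equivalent to $\omega_1$ and lies in $f(\alpha_1)$.

*The '⇐'-direction of (a).* Let $F$ be the set of admitted formulas, and $W$ the set of worlds falsifying all ignored formulas. On $F$, put $\beta\sqsubseteq\alpha$ iff $f(\alpha)\cap\operatorname{Mod}(\beta)\neq\emptyset$. This relation is reflexive by (A1). Its transitive closure induces a partial order on its equivalence classes. By Szpilrajn's theorem, this partial order has a linear extension. We obtain a total preorder $\le$ on $F$ that contains $\sqsubseteq$ and has the same classes as its transitive closure.

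We claim $M_\alpha=f(\alpha)$, for which it remains to show $f(\alpha)\subseteq M_\alpha$. Let $\omega\in f(\alpha)$. Then $\omega\models\alpha$ by (A1), and $\omega\in W$ by (A2). If $\omega$ satisfies $\beta\in F$, then $\beta\sqsubseteq\alpha$, so $\beta\le\alpha$. If moreover $\beta\sim\alpha$, there is a cycle

$$\alpha=\alpha_0\sqsupseteq\alpha_1=\beta\sqsupseteq\dots\sqsupseteq\alpha_n\sqsupseteq\alpha_0,$$

and (Loop) gives $\omega\in f(\beta)$. This proves the claim.

By (A1) and Lemma 11, there is a total preorder on $\mathcal S=\bigcup_{\alpha\in F}f(\alpha)$ with $\min(\alpha)=f(\alpha)\neq\emptyset$ for all $\alpha\in F$. The set $\mathcal S$ is non-empty since $\top\in F$. Ignored formulas have no model in $\mathcal S$ and leave the beliefs unchanged. So far we have not used (A3).

It remains to show faithfulness. If $\omega\in K\cap\mathcal S$, then $\omega\in f(\alpha)$ for some $\alpha\in F$, and (A3) gives $\omega\in f(\top)\subseteq K$. So $K\cap\mathcal S$ is empty or equals $f(\top)=\min(\top)$.

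*The '⇐'-direction of (b).* We derive (Loop) from (A1), (A2) and (A4). Given its premise, let $\sigma=\alpha_0\lor\dots\lor\alpha_n$. By (A1) and (A2), $\sigma$ is admitted, and $f(\sigma)$ meets some $\operatorname{Mod}(\alpha_i)$. Whenever it meets $\operatorname{Mod}(\alpha_i)$, (A4) gives $f(\alpha_i)=f(\sigma)\cap\operatorname{Mod}(\alpha_i)$, so $f(\sigma)$ also meets $\operatorname{Mod}(\alpha_{i+1})$. The equation therefore holds for all $i$. Hence

$$f(\alpha_0)\cap\operatorname{Mod}(\alpha_1)\subseteq f(\sigma)\cap\operatorname{Mod}(\alpha_1)=f(\alpha_1).\qquad∎$$

**Proof of Theorem 7.** *The '⇒'-direction of (a) and (b).* Postulate (A1) follows from Proposition 5(a).

For (W1), let $\alpha$ be conservative and $\omega\in\min(\alpha)$. Then $\omega\in\min(\top)\subseteq K$. By Proposition 5(b), every $\beta$ true in $\omega$ is conservative, and $\omega\in\min(\beta)\subseteq f(\beta)$. So $\omega$ falsifies all of $\mathit{Dis}\cup\mathit{Ign}\cup\mathit{Exc}(\mathit{Con})$ and must satisfy $\gamma$. Hence $\gamma\in\operatorname{Bel}(\Psi\star\alpha)$.

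For (W2) and (W2$^\infty$), each $\min(\alpha_j)$ is non-empty and lies in one class of $\preceq$. Among these classes there is a lowest one, because $\lambda$ is finite or $\preceq$ is well-founded. Let $i$ be the least index attaining it, and let $\omega\in\min(\alpha_i)$. By Proposition 5, $\omega$ falsifies $\kappa$ and all ignored formulas. If $\omega\models\alpha_j$, then $\omega\in\min(\alpha_j)$ by the choice of the class. So $\omega$ respects $\alpha_j$, and $j\geq i$. Thus $\omega\models\gamma_i$, and hence $\gamma_i\in\operatorname{Bel}(\Psi\star\alpha_i)$.

*The '⇐'-direction of (a) and (b).* Let $B$ be the set of worlds that falsify all of $\mathit{Dis}\cup\mathit{Ign}$ and respect all of $\mathit{Con}$. If $B\neq\emptyset$, then $\top$ is conservative and $B\subseteq f(\top)\subseteq K$.

Let $\alpha$ be conservative. Then $B\cap\operatorname{Mod}(\alpha)\subseteq f(\alpha)$. By (W1), every $\gamma\notin\operatorname{Bel}(\Psi\star\alpha)$ fails in some world of $B\cap\operatorname{Mod}(\alpha)$. So this set has theory $\operatorname{Bel}(\Psi\star\alpha)$, and it is non-empty by (A1).

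Now let $F=\mathit{Dis}$, and let $W$ consist of the worlds outside $K$ that falsify all ignored formulas. Postulate (W2$^\infty$) says exactly that there is no obstruction, and (W2) that there is no finite one. In case (b), $\kappa$ is equivalent to a finite conjunction, so $W$ has the form required in Lemma 12(b). Lemmas 12 and 11, with (A1), give a total preorder on some $\mathcal S_1\subseteq W$ in which every disruptive $\alpha$ has a non-empty set of minimal models with theory $\operatorname{Bel}(\Psi\star\alpha)$. In case (a) this preorder is well-founded.

Let $\mathcal S=B\cup\mathcal S_1$, with $B$ as a single class below $\mathcal S_1$. Then $K\cap\mathcal S=B$, so the order is faithful. A conservative $\alpha$ has the minimal models $B\cap\operatorname{Mod}(\alpha)$. A disruptive $\alpha$ has no model in $B$ and keeps its minimal models. An ignored $\alpha$ has no model in $\mathcal S$. Finally, $\mathcal S\neq\emptyset$ since $\top$ is admitted. So this is a weakly compatible limited order.

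*The '⇒'-direction of (c).* Proposition 5 gives (A1) and (A3$^-$). Let $\alpha$ be admitted and $\operatorname{Bel}(\Psi\star\alpha)+\beta$ consistent. Then $\neg\beta\notin\operatorname{Th}(\min(\alpha))$, so $\beta$ has a model in $\min(\alpha)$. This gives (A2). If also $\beta\models\alpha$, then $\min(\beta)=\min(\alpha)\cap\operatorname{Mod}(\beta)$. The theory of this set is $\{\gamma\mid\neg\beta\lor\gamma\in\operatorname{Bel}(\Psi\star\alpha)\}=\operatorname{Bel}(\Psi\star\alpha)+\beta$, which gives (A4).

*The '⇐'-direction of (c).* From (A1), (A2) and (A4), the proof of Theorem 6 yields a limited order $(\preceq,\mathcal S)$, possibly not faithful. In it, $\min(\alpha)=f(\alpha)$ for admitted $\alpha$, and ignored formulas have no model in $\mathcal S$. Let $B=f(\top)$ if $\top$ is conservative, and $B=\emptyset$ otherwise. Restrict $\preceq$ to $\mathcal S'=B\cup(\mathcal S\setminus K)$. Then $K\cap\mathcal S'=B$, and the restriction is faithful.

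If $\alpha$ is conservative, (A3$^-$) gives $f(\alpha)\subseteq B$, so its minimal models are unchanged.

Let $\alpha$ be disruptive and $\gamma\notin\operatorname{Bel}(\Psi\star\alpha)$. By (A1), (A2) and (A4), the formula $\beta=\alpha\land\neg\gamma$ is admitted and $f(\beta)=f(\alpha)\setminus\operatorname{Mod}(\gamma)\neq\emptyset$. Suppose $f(\beta)\subseteq K$. Then $\beta$ is conservative, so $f(\beta)\subseteq B=\min(\top)$. Thus $\alpha$ has a model in the lowest class, and $f(\alpha)\subseteq B\subseteq K$. This contradicts that $\alpha$ is disruptive. So some world of $f(\alpha)\cap\mathcal S'$ falsifies $\gamma$.

Consequently $f(\alpha)\cap\mathcal S'$ is non-empty, is the set of minimal models of $\alpha$ in $\mathcal S'$, and has theory $\operatorname{Bel}(\Psi\star\alpha)$. As $\top$ is admitted, $\mathcal S'\neq\emptyset$. ∎

**Proof of Theorem 8.** *The '⇒'-direction.* (R1) and (R2) are immediate. In (R3), if some $\alpha_i$ is inconsistent, then $\gamma_i\in\operatorname{Th}(\emptyset)=\operatorname{Bel}(\Psi\star\alpha_i)$. Otherwise choose $i$ as in the argument for (W2). Every world of $\min(\alpha_i)$ respects all $\alpha_j$ and falsifies those with $j<i$, so it satisfies $\gamma_i$.

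*The '⇐'-direction.* Let $F$ be the set of consistent formulas with no model in $K$, and let $W=\Omega$. By (R3) there is no finite obstruction. By (R1) and Lemmas 12(b) and 11, we get a total preorder on $\bigcup_{\alpha\in F}M_\alpha$ that yields the right result for every $\alpha\in F$. Its domain is disjoint from $K$. Add $K$ as a lowest class and all remaining worlds as a highest class.

The minimal models of each $\alpha\in F$ are unchanged. Formulas with a model in $K$ are covered by (R2). For inconsistent $\alpha$, (R3) with $n=1$ and $\gamma_1=\bot$ gives $\operatorname{Bel}(\Psi\star\alpha)=\mathcal L=\operatorname{Th}(\emptyset)$. ∎

**Proof of Proposition 9.** In each case we give a state with no weakly compatible limited order. We then show that, on the inputs of any single instance of a postulate, it agrees with a state of a dynamic-limited operator. Its completion therefore satisfies every postulate of the given arity that holds for all dynamic-limited operators.

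*Statement (a).* Take Example 2. An instance involves, up to equivalence, only $\alpha,\neg\alpha,\top,\bot$. If one of these is equivalent to $a\land\neg b$, use $\mathcal S=\{ab,a\bar b\}$ with $ab\prec a\bar b$. Otherwise use $\mathcal S=\{ab\}$.

*Statement (b).* Write worlds as sets of true atoms among $p_1,\dots,p_n$, with indices modulo $n$. Let $w_i=\{p_i,p_{i+1}\}$ and $\mathcal S=\{\emptyset,w_1,\dots,w_n\}$. The *trace* of a formula is its set of models in $\mathcal S$. A consistent Horn formula that is false in the world $\emptyset$ has a non-empty least model. So it entails some $p_i$, and its trace is contained in $P_i=\{w_{i-1},w_i\}$.

Let $K=\{\emptyset\}$, and define $f(\alpha)$ as follows:

- $f(\alpha)=\{w_{i-1}\}$ if the trace of $\alpha$ is $P_i$ or $\{w_{i-1}\}$;
- $f(\alpha)=K$ if the trace is empty or contains the world $\emptyset$.

All singletons are Horn-definable. A weakly compatible order would have $\min(p_i)=\{w_{i-1}\}$ for all $i$. It would then rank all $w_i$ and satisfy $w_{i-1}\prec w_i$ for all $i$, which is impossible.

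Now take fewer than $n$ formulas. If a conjunction of some of them has trace $P_i$, then one conjunct is false in $\emptyset$ and has trace $P_i$ as well. The $n$ pairs $P_i$ are distinct, so some $P_i$ is the trace of no such conjunction. The order $\emptyset\prec w_i\prec w_{i+1}\prec\dots\prec w_{i-1}$ on $\mathcal S$ then defines a dynamic-limited revision that agrees with $f$ on all these conjunctions and on $\top$ and $\bot$. ∎

**Proof of Theorem 10.** Let $N$ be the set of finite sequences of natural numbers, with root $\varepsilon$. A *tree* is a non-empty prefix-closed subset of $N$. The set of trees with an infinite branch is $\Sigma^1_1$-complete, and in particular not coanalytic (Kechris 1995, Theorem 27.1). We reduce it to $\mathit{Rep}(X)$.

*The logic.* An *edge* is a pair $(t,u)$ from $N$ such that $u$ is a child of $t$, or $u=\varepsilon\neq t$. The formulas are $\top$, $\bot$, atoms $p_t,q_t,s_t$ for $t\in N$, and atoms $k_e$ for edges $e$. Let $b$ be the set of all $k_e$. The worlds are the following sets of atoms:

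- $z_t=\{p_t,q_t,s_t\}\cup\{k_e\mid e\text{ does not start at }t\}$, for $t\in N$;
- $w_e=\{p_t,q_t,p_u\}\cup(b\setminus\{k_e\})$, for each edge $e=(t,u)$;
- all supersets of $b$ with at most three further atoms.

There are countably many worlds, and they form a closed subset of the Cantor space of all sets of atoms. Indeed, a point in the closure has at most three atoms outside $b$, so it is a world if it contains $b$. If it omits some $k_e$, it is a world because only two worlds omit $k_e$. Hence the logic is compact.

*The reduction.* Let $X=\operatorname{Th}(\{b\})$, so that $K$ is the set of worlds of the third kind. For a tree $T$, define a state $\Psi$ with belief set $X$ by setting, for $t\in T$,

$$\operatorname{Bel}(\Psi\star s_t)=\operatorname{Th}(\{z_t\}),\qquad\operatorname{Bel}(\Psi\star p_t)=\operatorname{Bel}(\Psi\star q_t)=\operatorname{Th}(\{z_t\})\setminus\{s_t\}.$$

All other inputs yield $X$. The second set equals $\operatorname{Th}(\{z_t,w_e\})$ for every edge $e$ starting at $t$, so it is a consistent belief set. Complete the state to an operator. Its revision relation $r_T$ depends continuously on $T$. We show that $r_T\in\mathit{Rep}(X)$ iff $T$ has an infinite branch.

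*The '⇒'-direction.* Take a weakly compatible limited order and let $t\in T$. The formula $p_t$ is disruptive, so $\min(p_t)$ is non-empty and disjoint from $K$ by Proposition 5. Its theory contains $q_t$ but not $s_t$. Hence it contains a world $w_{(t,u)}$.

This world lies in $\mathcal S$ and satisfies $p_u$. So $p_u$ is admitted, which means $u\in T$. The world falsifies $q_u$, so it is not in $\min(p_u)$. Thus $\min(p_u)$ lies strictly below $\min(p_t)$. Starting at $\varepsilon$ and repeating this step, we obtain an infinite path of edges in $T$ along which these classes strictly descend. The path cannot return to $\varepsilon$, so it is an infinite branch.

*The '⇐'-direction.* Let $\varepsilon=t_0,t_1,\dots$ be a branch of $T$. Put $u(t_i)=t_{i+1}$, and $u(t)=\varepsilon$ for all other $t\in T$. Let $D_t=\{z_t,w_{(t,u(t))}\}$ and $\mathcal S=\{b\}\cup\bigcup_{t\in T}D_t$. Order $\mathcal S$ by the classes

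$$\{b\}\prec\dots\prec D_{t_2}\prec D_{t_1}\prec D_{t_0}\prec\bigcup\{D_t\mid t\in T\text{ is not on the branch}\}.$$

For $t\in T$, the models of $p_t$ in $\mathcal S$ are the worlds of $D_t$ and the worlds $w_{(t',t)}$ with $u(t')=t$. The latter lie strictly above $D_t$. So $\min(p_t)=\min(q_t)=D_t$ and $\min(s_t)=\{z_t\}$. The formulas $\top$ and $k_e$ have the single minimal model $b$, and no other formula has a model in $\mathcal S$. Since $K\cap\mathcal S=\{b\}$, the order is faithful. It is therefore a weakly compatible limited order.

*A finitely based variant.* Add to the logic one formula whose models are exactly $K$. Then $X=\operatorname{Th}(\{b\})$ is the closure of this formula. Let revision by it yield $X$. It is false in all $z_t$ and $w_e$, and its minimal model in the order above is $b$. So both directions remain valid.

*Postulates.* Suppose that countably many one-step postulates characterise the weakly dynamic-limited operators in either logic. They hold in the added states, since these form a dynamic-limited operator by themselves. So they hold in the state defined from $T$ iff $T$ has an infinite branch. The set of such trees would then be a continuous preimage of a coanalytic set, and hence coanalytic, a contradiction. ∎
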